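# Strongly Convex Federated Learning with Parallel Servers: Tight Rates for P-FedAvg on Vertex-Transitive Overlays under Non-Increasing Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—In parallel federated learning (PFL), several parameter servers (PSes) run FedAvg with their own clients and mix their models over an overlay network. The original guarantee for this algorithm, P-FedAvg, assumes bounded gradients and has a factor $E^2/p^2$ in its leading term, where $E$ is the number of local iterations and $p$ is the spectral gap. The best general loss bounds for decentralized SGD avoid both, but take effect only after about $\kappa/p$ rounds, where $\kappa$ is the condition number. For smooth, strongly convex client losses with bounded gradient variance, we prove a bound that needs neither bounded gradients nor a learning rate depending on the overlay. It covers every symmetric mixing matrix with $p>0$, full and partial participation, and every even number $R\ge16\kappa/E$ of rounds. In it, the overlay multiplies the errors due to noise and non-iid data by $1+\kappa/\max\{1,pR\}$. We also prove a lower bound for every non-increasing learning rate of at most $1/L$, where $L$ is the smoothness constant, and every fixed averaging of the iterates. It assumes $E\ge2$, $\kappa\ge128$, equal sample sizes and noise bounds, and a vertex-transitive mixing matrix whose second eigenvalue determines $p$. The two bounds agree up to an absolute constant after $\tilde O(1+\kappa/E)$ rounds, provided that the rate is below the initial error scale.**

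***Index Terms*—Parallel federated learning, convergence rate, lower bound, overlay topology.**

## I. Introduction

Federated learning (FL) trains a model on data that stay with the clients. With many clients, a single parameter server (PS) becomes a communication bottleneck. Liu *et al.* [1] therefore proposed P-FedAvg, which divides the clients among $M$ PSes. In each round, selected clients perform $E$ local iterations, every PS averages the results, and neighboring PSes mix their models.

For $L$-smooth, $\mu$-strongly convex losses, Theorems 1 and 2 of [1] bound the loss gap after $T=RE$ iterations by

$$O\Big(\frac1{\mu T}\Big(\frac{E^2G^2}{p^2}+L\Gamma+\sum_jq_j^2\sigma_j^2\Big)\Big)\tag{1}$$

plus an initialization term. Here $G$ bounds the stochastic gradients, $\Gamma$ is the non-iid degree, and $q_j$ and $\sigma_j^2$ are the weight and mini-batch variance of client $j$.

The theory of decentralized SGD [2], [3] removes $G$ and moves $p$ to lower-order terms. The price is a learning rate of order $p/(EL)$, which needs about $\kappa/p$ rounds to reduce the initial error, where $\kappa=L/\mu$. On a ring this is $\kappa M^2$ rounds. Three questions remain: *1) What does P-FedAvg achieve without bounded gradients under its original, much larger learning rate? 2) How does the overlay affect the loss during the first $\kappa/p$ rounds? 3) Can another decay schedule or averaging rule do better?*

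Theorem 1 answers the first two questions under the remaining assumptions of [1], for $T\ge\max\{16\kappa,2E\}$ and even $R$. Its bound is a sum of noise, sampling and heterogeneity errors, all multiplied by

$$1+\Lambda,\qquad \Lambda=\frac{\kappa}{\max\{1,pR\}}.$$

In particular, for $1/p\le R\le\kappa/p$ the heterogeneity error is $\kappa\Gamma/(pR)$, and the error due to local gradient noise is amplified by $\kappa/(pR)$.

Theorem 2 shows that each of these products is necessary, for all non-increasing learning rates of at most $1/L$ and all fixed averaging weights. It assumes $E\ge2$, $\kappa\ge128$, equal sample sizes and noise bounds, and a regularity condition on the mixing matrix. The condition holds for the complete graph, for rings and tori with lazy weights, and for some matrix with any prescribed $M\ge2$ and $p$. Corollary 1 gives the range in which the two theorems match.

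Sec. II reviews related work and Sec. III describes the system. Sec. IV states and proves the bounds. Sec. V applies them to communication cost and common topologies, and Sec. VI concludes.

## II. Related Work

### A. Federated Learning

Li *et al.* [4] introduced $\Gamma$ and proved an $O(1/T)$ rate for FedAvg under bounded gradients. The analyses in [5], [6] drop that assumption and use local learning rates of order $1/(EL)$. Larger rates are known to work under exact interpolation [7].

Lower bounds for constant learning rates appear in [8]–[11]. We build on two of their ideas. Piecewise quadratic losses turn gradient noise into bias [8], [9], and nearly aligned rank-one quadratics make progress depend on the number of rounds [10]. These works concern a single PS.

### B. Decentralized Learning

With one client per PS, Koloskova *et al.* [2] obtain

$$\tilde O\Big(\frac{\sigma^2}{\mu MT}+\frac{\kappa\sigma^2}{\mu pTR}+\frac{\kappa\zeta^2}{\mu p^2R^2}+\frac{LED^2}{p}e^{-\Omega(pR/\kappa)}\Big).\tag{2}$$

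Here $\sigma^2$ is the mean noise variance, $\zeta^2\le2L\Gamma$ is the mean squared client gradient at the optimum, and $D$ is the initial distance. They also show that a term in $\zeta^2/(pR)^2$ is necessary. For $E=1$, Takezawa *et al.* [3] replace $1/p$ in the second term by an average over the spectrum, and keep the last term. These are the closest results to ours. They bound the noise only at the optimum, whereas we bound it everywhere, as [1] does.

Vogels *et al.* [12] allow learning rates that do not depend on $p$ by measuring distances after averaging over neighborhoods. Our potential function adapts this idea, and our quantity $\chi$ is a relative of the inverse of their effective number of neighbors. Contraction arguments [13]–[15] also give linear convergence to a neighborhood of the optimum at such learning rates. These works control distances and have no client sampling. To our knowledge, they determine neither the worst-case loss nor the factor $1+\Lambda$.

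### C. Multi-Server Systems

Related two-level architectures are analyzed in [16]–[18], through upper bounds for convex or non-convex losses. Other algorithms, such as the accelerated method of [19], can need fewer rounds than plain model mixing. Our lower bound concerns P-FedAvg only.

## III. System Model and Algorithm

### A. System Model

PS $i\in\{1,\dots,M\}$ covers a set $\mathcal N_i$ of $N_i$ clients, and these sets are disjoint. Client $j\in\mathcal N_i$ has loss $f_j:\mathbb R^d\to\mathbb R$ and weight $q_j=1/(MN_i)$. The objective $f=\sum_jq_jf_j$ has minimizer $x^*$ and minimum $f^*$. All PSes start from a point $x_0$ with $\|x_0-x^*\|\le D$.

### B. The P-FedAvg Algorithm

Round $r=0,\dots,R-1$ starts from the PS models $X(r)=[x_1(r),\dots,x_M(r)]$.

1. PS $i$ selects $K_i$ clients. Under *full participation*, it takes each client once and $K_i=N_i$. Under *partial participation*, it makes $K_i$ fresh, independent, uniform draws with replacement.
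2. Each selection starts a run from $x_i(r)$, with updates $y\leftarrow y-\eta_t(\nabla f_j(y)+\xi)$ for $t=rE,\dots,rE+E-1$. Here $\xi$ is the mini-batch noise. A client drawn twice makes two runs.
3. PS $i$ averages its $K_i$ results into $v_i$. With $V=[v_1,\dots,v_M]$, the PSes set $X(r+1)=VW$.

### C. Mixing Matrix

The matrix $W$ is symmetric, nonnegative and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_M$. Let

$$P=I-W^2,\qquad p_\nu=1-\lambda_\nu^2,\qquad p=\min_{\nu\ge2}p_\nu,$$

with $p=1$ if $M=1$. For $b>0$, let $Q(b)$ have the eigenvectors of $W$ and the eigenvalues $\min\{1,b/p_\nu\}$, where $b/0=\infty$.

## IV. Convergence Analysis

### A. Notation

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to absolute constants. Let $f_j^*=\min f_j$ and

$$\Gamma_j=f_j(x^*)-f_j^*,\qquad \Gamma=\sum_jq_j\Gamma_j,\qquad \sigma^2=\sum_jq_j\sigma_j^2.$$

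Thus $\Gamma$ is the non-iid degree of [1]. Define

$$\Gamma_K=\sum_i\sum_{j\in\mathcal N_i}\frac{q_j\Gamma_j}{MK_i},\qquad \sigma_W^2(b)=\sum_i\sum_{j\in\mathcal N_i}\frac{q_j\sigma_j^2}{K_i}\,Q(b)_{ii},$$

except that $\Gamma_K=0$ under full participation. Replacing $\Gamma_j$ by $\|\nabla f_j(x^*)\|^2$ in $\Gamma$ and $\Gamma_K$ defines $\zeta^2$ and $\zeta_K^2$. Smoothness gives $\zeta^2\le2L\Gamma$ and $\zeta_K^2\le2L\Gamma_K$.

For a learning rate $\eta$, put $\ell_\eta=\min\{1,\eta EL\}$ and

$$\mathcal E(\eta)=\eta\big[\ell_\eta\sigma^2+\sigma_W^2(\ell_\eta)\big]+\ell_\eta\Gamma_K+\min\{1,\ell_\eta/p\}^2\,\Gamma.$$

The function $\mathcal E(\eta)$ is non-decreasing, and $\mathcal E(\eta)/\eta^2$ is non-increasing. Our rate is

$$\Phi=(1+\Lambda)\,\mathcal E\Big(\frac1{\mu T}\Big).$$

In the *balanced case*, $K_i=k$ and $\sigma_j=\sigma$ for all $i,j$. Put

$$K=Mk,\qquad \ell=\min\Big\{1,\frac\kappa R\Big\},\qquad \chi=\frac1M\sum_{\nu=1}^M\min\Big\{1,\frac{\ell}{p_\nu}\Big\}.$$

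Since $\min\{1,\ell/p\}=\min\{1,\Lambda\}$, the rate becomes

$$\Phi=(1+\Lambda)\Big[\Big(\ell+\frac\chi k\Big)\frac{\sigma^2}{\mu T}+\frac{\ell\,\Gamma}{K}+\min\{1,\Lambda\}^2\,\Gamma\Big].\tag{3}$$

The middle term is absent under full participation.

### B. Assumptions

*Assumption 1:* Every $f_j$ is $L$-smooth and $\mu$-strongly convex.

*Assumption 2:* Mini-batches are drawn independently across iterations and runs. At every point, the noise of client $j$ has mean zero and second moment at most $\sigma_j^2$.

*Assumption 3:* $p>0$.

### C. Convergence Rates

#### 1) Upper Bound

***Theorem 1:*** *Let Assumptions 1–3 hold, in either participation mode. Let $R$ be even, let $\max\{16\kappa,2E\}\le a\le T$, and let $T_0\in[0,T/4]$ be an integer. Set*

$$\eta_t=\frac4{\mu\,(a+(t-T_0)_+)},\qquad \hat x_i=\frac2R\sum_{r=R/2}^{R-1}x_i(r).$$

*Then*

$$\frac1M\sum_{i=1}^M\mathbb Ef(\hat x_i)-f^*\ \lesssim\ \Phi+(1+\Lambda)\,\mu D^2\Big(\frac aT\Big)^3e^{-3T_0/a}.\tag{4}$$

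The choice $T_0=0$, $a=\max\{16\kappa,2E\}$ is the learning rate of [1]. The constant initial phase follows [20], and the suffix average follows [21]. We make four observations.

- Each PS computes its own output, whereas [1] uses a virtual weighted average over all PSes. By convexity, (4) also holds for the mean of the $\hat x_i$. Our initialization term has an extra factor $1+\Lambda$ compared with [1], but is exponentially small in $T/a$ when $T_0=\lfloor T/4\rfloor$.
- For $R\ge\kappa/p$, the balanced rate is
$$\Phi\asymp\frac{\sigma^2}{\mu KT}+\frac{\kappa\Gamma}{KR}+\frac{\kappa\sigma^2}{\mu TR}\Big(1+\frac1K\sum_{\nu\ge2}\frac1{p_\nu}\Big)+\frac{\kappa^2\Gamma}{p^2R^2},\tag{5}$$
without the second term under full participation. In contrast to (1), the leading terms do not involve the overlay and decrease as $1/K$. This extends the form of [2], [3] to two levels and client sampling.
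- For $1/p\le R\le\kappa/p$, where (2) certifies no progress,
$$\Phi\asymp\frac\kappa{pR}\Big[\Gamma+\Big(\ell+\frac\chi k\Big)\frac{\sigma^2}{\mu T}\Big].\tag{6}$$
- If $a\ge256\kappa E$, all terms of $\Phi$ involving $\Gamma$ or $\Gamma_K$ may be replaced by $\zeta_K^2/(\mu R)+\kappa\zeta^2/(\mu p^2R^2)$. This recovers the heterogeneity term of (2), still with a learning rate independent of $p$.

#### 2) Lower Bound

Call $W$ *regular* if $\lambda_2\ge|\lambda_M|$ and every power of $W$ has a constant diagonal. The second condition holds whenever $W$ is vertex-transitive. The matrix $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T/M$ with $\lambda=\sqrt{1-p}$ is regular for every $M\ge2$ and $p\in(0,1]$.

In the balanced case, let $\bar x(t)$ be the average of the $K$ local models after $t$ iterations.

***Theorem 2:*** *Let $M\ge2$, let $W$ be regular with $p>0$, and let $E\ge2$, $\kappa\ge128$ and $K_i=k$. Fix a participation mode and values $R,\sigma,\Gamma,D$. Take any deterministic learning rates $1/L\ge\eta_0\ge\dots\ge\eta_{T-1}\ge0$. Let $x_{\rm out}$ be any convex combination of $\bar x(0),\dots,\bar x(T)$ with deterministic weights.*

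*Then there are client sets and losses satisfying Assumptions 1 and 2, with $\sigma_j\le\sigma$, non-iid degree at most $\Gamma$ and $\|x_0-x^*\|\le D$, such that*

$$\mathbb Ef(x_{\rm out})-f^*\ \gtrsim\ \min\{\mu D^2,\Phi\},$$

*where $\Phi$ is given by (3).*

The theorem covers the last iterate, the output of [1], and the mean of the $\hat x_i$.

***Corollary 1:*** *In the setting of Theorem 2, suppose that $R$ is even, $0<\Phi\le\mu D^2$, and*

$$T\ge3\max\{16\kappa,2E\}\ln\frac{2LD^2}{\Phi}.$$

*Then the smallest worst-case expected loss gap over these learning rates and weights is $\Theta(\Phi)$.*

*Proof:* Theorem 2 gives the lower bound. In Theorem 1, take $a=\max\{16\kappa,2E\}$ and $T_0=\lfloor T/4\rfloor\ge T/8$. The last term of (4) is then at most $2LD^2e^{-3T/(8a)}\le\Phi$. ∎

### D. Proof of Theorem 1

Translate so that $x^*=0$. For $d\times M$ matrices, write

$$\langle X,Y\rangle=\tfrac1M\operatorname{tr}(XY^T),\qquad \|X\|_Q^2=\langle XQ,X\rangle,\qquad \|X\|^2=\langle X,X\rangle.$$

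For round $r$, let $\gamma_r$ be the sum of its learning rates, and define

$$b_r=64L\gamma_r,\qquad Q_r=Q(b_r),\qquad \Pi_r=\|X(r)\|^2_{Q_rP},\qquad \Psi_r=\|X(r)\|_{Q_r}^2+\Pi_r.$$

The potential $\Psi_r$ gives full weight to the slowly mixing directions. These are contracted by strong convexity, so we never have to wait for consensus in them.

Since $Q_{r+1}\preceq Q_r$ and $(1+p_\nu)\lambda_\nu^2\le1$,

$$\Psi_{r+1}\le\|V\|_{Q_r}^2.\tag{7}$$

Within a round we drop the index $r$, condition on the past, and let $\eta$ be the first learning rate of the round. The choice of $a$ gives $\eta\le1/(4L)$ and $\mu\gamma\le2$.

***Lemma 1 (Local runs):*** *Let $y_t$ be an iterate of a run of client $j$ started at $x$, and let $\gamma'$ be the sum of the learning rates used to reach it. Then*

$$\mathbb E\|y_t-\mathbb Ey_t\|^2\le\eta\gamma'\sigma_j^2,\qquad \mathbb E\|y_t-x\|^2\le2\gamma'^2\|\nabla f_j(x)\|^2+2\eta\gamma'\sigma_j^2.$$

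*Proof:* The map $y\mapsto y-\eta_t\nabla f_j(y)$ is nonexpansive. Let $\hat y_t$ be the noiseless run. Each iteration increases $\mathbb E\|y_t-\hat y_t\|^2$ by at most $\eta_t^2\sigma_j^2$. Comparing the images of $\hat y_t$ and $x$ gives $\|\hat y_{t+1}-x\|\le\|\hat y_t-x\|+\eta_t\|\nabla f_j(x)\|$. Both claims follow. ∎

Let $g_j=\nabla f_j(0)$. For $\alpha\in\{0,1\}$, let $\phi_j$ be the function $f_j-\alpha\langle g_j,\cdot\rangle$ minus its minimum. Then $\phi_j\ge0$ and

$$\sum_jq_j\phi_j=f-f^*+(1-\alpha)\Gamma.$$

Smoothness gives

$$\|\nabla\phi_j\|^2\le2L\phi_j,\qquad \phi_j(x)\le2\phi_j(y)+L\|x-y\|^2.\tag{8}$$

Put $U=\sum_i\sum_{j\in\mathcal N_i}q_j\phi_j(x_i)$ and $\Delta=\frac1M\sum_i\|x_i-\bar x\|^2$, where $\bar x$ is the mean of the $x_i$. For either $\alpha$, (8) yields

$$\frac1M\sum_if(x_i)-f^*\le f(\bar x)-f^*+\frac L2\Delta\le2U+\frac32L\Delta.\tag{9}$$

***Lemma 2 (Progress in one round):*** *Take $\alpha=1$ if $L\gamma\le\min\{p,1/64\}$, and $\alpha=0$ otherwise. For absolute constants $c,C>0$,*

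$$\mathbb E\Psi_{r+1}\le e^{-3\mu\gamma/4}\Psi_r-c\big(\min\{\gamma,1/L\}\,U+\Pi\big)+C\gamma\,\mathcal E(\eta).\tag{10}$$

*Proof:* Write $\beta=L\gamma$. By (7), it suffices to bound $\mathbb E\|V\|_Q^2$.

*Case 1: $\beta\le1/64$.* We first allow either value of $\alpha$. For $j\in\mathcal N_i$, let $y_t^j$ be a run started at $x_i$, and set

$$H_j=\frac1\gamma\sum_t\eta_t\,\mathbb E\nabla\phi_j(y^j_t),\qquad \delta=\sum_i\sum_{j\in\mathcal N_i}q_j\max_t\mathbb E\|y^j_t-x_i\|^2.$$

Lemma 1 and (8) give

$$\delta\le8\gamma^2LU+4\alpha\gamma^2\zeta^2+2\eta\gamma\sigma^2,\qquad \sum_jq_j\|H_j\|^2\le Z:=4LU+2L^2\delta.\tag{11}$$

Let the $i$th columns of $H$ and $g$ be the averages of $H_j$ and $g_j$ over $\mathcal N_i$. Then $g\mathbf 1=0$, $\|g\|^2\le\zeta^2$ and $\|H\|^2\le Z$. Decompose

$$V=X-\gamma(H+\alpha g)+\varepsilon'+\varepsilon'',$$

where $\varepsilon'=V-\mathbb E[V\mid\text{selection}]$ and $\varepsilon''=\mathbb E[V\mid\text{selection}]-\mathbb EV$. These two matrices are uncorrelated, and each has independent centered columns.

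Let $\theta=\min\{1,b/p\}$. It bounds the eigenvalues of $Q$ on $\mathbf 1^\perp$, so $Q_{ii}\le\min\{1,1/M+\theta\}$. Therefore

$$\mathbb E\|\varepsilon'\|_Q^2\le\eta\gamma\,\sigma_W^2(b),\qquad \mathbb E\|\varepsilon''\|_Q^2\le2\gamma^2Z+2\alpha\gamma^2(\zeta_K^2+\theta\zeta^2).\tag{12}$$

The first bound uses Lemma 1. The second uses that column $i$ has variance at most $\gamma^2/K_i$ times the average of $\|H_j+\alpha g_j\|^2$ over $\mathcal N_i$. Under full participation, $\varepsilon''=0$.

For the mean, expand

$$\|\mathbb EV\|_Q^2=\|X\|_Q^2-2\gamma\langle X,H\rangle+2\gamma\langle X(I-Q),H\rangle-2\alpha\gamma\langle XQ,g\rangle+\gamma^2\|H+\alpha g\|_Q^2.$$

As in the perturbed strong convexity lemma of [6], smoothness and strong convexity give

$$2\langle\nabla\phi_j(y),x\rangle\ge2\phi_j(x)-2\phi_j(0)+\mu\|y\|^2-L\|x-y\|^2.$$

Since $\|y\|^2\ge\frac34\|x\|^2-3\|x-y\|^2$ and $Q\preceq I$, averaging yields

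$$2\langle X,H\rangle\ge2U-2(1-\alpha)\Gamma+\tfrac34\mu\|X\|_Q^2-4L\delta.$$

Comparing eigenvalues shows $b(I-Q)^2\preceq QP$. Young's inequality in the eigenbasis of $W$ then gives

$$2\gamma\langle X(I-Q),H\rangle\le\frac\Pi4+\frac{\gamma Z}{16L},\qquad 2\gamma|\langle XQ,g\rangle|\le\frac\Pi4+\frac{4\gamma^2\theta\zeta^2}p.$$

Finally, $\gamma^2\|H+\alpha g\|_Q^2\le2\gamma^2Z+2\alpha\gamma^2\theta\zeta^2$.

Add these estimates to (12). The terms in $Z$ total at most $\gamma Z/(8L)=\gamma U/2+\gamma L\delta/4$. By (11), the terms in $\delta$ then total at most

$$5\gamma L\delta\le40\beta^2\gamma U+20\alpha\beta\gamma^2\zeta^2+10\beta\eta\gamma\sigma^2.$$

We have $40\beta^2\le1/2$ and $\beta\le\theta$. Also, $\mu\gamma\le1/64$ implies

$$\big(1-\tfrac34\mu\gamma\big)\|X\|_Q^2+\frac\Pi2\le e^{-3\mu\gamma/4}\Psi-\frac\Pi4.$$

Hence

$$\begin{aligned}\mathbb E\|V\|_Q^2\le{}&e^{-3\mu\gamma/4}\Psi-\gamma U-\frac\Pi4+\eta\gamma\big[10\beta\sigma^2+\sigma_W^2(b)\big]\\&+2(1-\alpha)\gamma\Gamma+\alpha\gamma^2\Big[\frac{28\theta\zeta^2}p+2\zeta_K^2\Big].\end{aligned}\tag{13}$$

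Here $\beta\le\ell_\eta$ and $\sigma_W^2(b)\le64\sigma_W^2(\ell_\eta)$. If $\beta\le p$, then $\alpha=1$ and the second line is $\lesssim\gamma[(\beta/p)^2\Gamma+\beta\Gamma_K]$. If $\beta>p$, then $\alpha=0$ and $\min\{1,\ell_\eta/p\}=1$. Both cases give (10).

*Case 2: $\beta>1/64$.* Now $Q=I$ and $\alpha=0$. Strong convexity, (8) and $\eta_t\le1/(4L)$ give

$$\mathbb E\|y_{t+1}\|^2\le e^{-3\mu\eta_t/4}\,\mathbb E\|y_t\|^2-\eta_t\mathbb E\phi_j(y_t)+2\eta_t\Gamma_j+\eta_t^2\sigma_j^2.\tag{14}$$

Consider the iterations of the run that start with $\gamma'\le1/(64L)$. Their learning rates sum to at least $1/(64L)$. For each of them, Lemma 1 gives

$$L\,\mathbb E\|y_t-x_i\|^2\le\frac{\phi_j(x_i)}{1024}+\frac{\eta\sigma_j^2}{32},$$

so (8) gives $\mathbb E\phi_j(y_t)\ge\phi_j(x_i)/3-\eta\sigma_j^2/64$.

Unroll (14), noting that every discount factor lies in $[e^{-3/2},1]\subset[1/5,1]$. Averaging over clients and applying Jensen's inequality, we obtain

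$$\mathbb E\|V\|^2\le e^{-3\mu\gamma/4}\Psi-\frac\Pi5-\frac U{960L}+2\gamma\Gamma+2\eta\gamma\sigma^2.$$

Since $\ell_\eta\ge1/64$, this gives (10). ∎

*Completing the proof.* Let $S_r=\sum_{s<r}\gamma_s$. The schedule satisfies $\eta_t/\eta_{t+1}\le e^{\mu\eta_t/4}$. Because $\mathcal E(\eta)/\eta^2$ is non-increasing,

$$\mathcal E(\eta_{sE})\le e^{\mu(S_r-S_s)/2}\,\mathcal E(\eta_{rE})\qquad(s\le r).$$

Unrolling (10) from $\Psi_0\le D^2$, and using $\mu\gamma_s\le2$, gives

$$\mathbb E\Psi_r\lesssim D^2e^{-3\mu S_r/4}+\mathcal E(\eta_{rE})\sum_{s<r}\gamma_se^{-\mu(S_r-S_s)/4}.$$

The sum is at most $\int_0^\infty e^{-\mu x/4}dx=4/\mu$. Moreover, $e^{-3\mu S_{R/2}/4}\le64(a/T)^3e^{-3T_0/a}$, and $2/(\mu T)\le\eta_t\le16/(\mu T)$ for $T/2\le t\le T$. Setting

$$Y=\mu D^2(a/T)^3e^{-3T_0/a}+\mathcal E\big(1/(\mu T)\big),$$

we get $\mathbb E\Psi_r\lesssim Y/\mu$ for $R/2\le r\le R$.

Now sum (10) over $R/2\le r<R$. With a bar denoting the expectation averaged over these rounds,

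$$\overline\Pi\lesssim\frac Y{\mu R},\qquad \overline U\lesssim\Big(1+\frac\kappa R\Big)Y\le(1+\Lambda)Y.$$

The eigenvalues of $Q_rP$ are $\min\{p_\nu,b_r\}$, so

$$\Delta_r\le\frac{\Pi_r}{b_r}+\min\Big\{\frac{\Pi_r}p,\Psi_r\Big\}.$$

Since $b_r\ge\kappa/R$, it follows that $L\overline\Delta\lesssim(1+\Lambda)Y$. Inequality (9) and convexity prove (4).

If $a\ge256\kappa E$, every round falls under Case 1, and we may use (13) with $\alpha=1$ throughout. The last two terms of $\mathcal E(\eta)$ are then replaced by $\eta E[\zeta_K^2+\min\{1,\ell_\eta/p\}\zeta^2/p]$. Both monotonicity properties of $\mathcal E$ are preserved, so the same argument proves the fourth observation after Theorem 1. ∎

### E. Proof of Theorem 2

The *mass* of a set of iterations is the sum of their learning rates. Write $S(s,t)=\sum_{s\le l<t}\eta_l$, and call a time $t$ *late* if $S(0,t)\ge1/(8\mu)$.

Suppose first that late times carry less than half of the output weight. Take $f_j(x)=\mu x^2/2$ without noise, and $x_0=D$. All iterates are nonnegative, and those at times that are not late are at least $7D/8$. Thus $x_{\rm out}\ge7D/16$, which proves the claim. From now on, late times carry at least half of the weight.

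#### 1) Construction

Let $\lambda=\lambda_2$, so that $p=1-\lambda^2$. The projector onto the $\lambda$-eigenspace is a polynomial in $W$ and therefore has a constant diagonal. Arrange an orthonormal basis of this eigenspace as the columns of a matrix. Its rows, rescaled by a common factor, are unit vectors $e_1,\dots,e_M$ with

$$\sum_ie_i=0,\qquad \sum_{i'}W_{ii'}e_{i'}=\lambda e_i.$$

Set

$$A=\frac L8,\quad \vartheta^2=\frac\mu A,\quad \rho^2=\max\Big\{\frac\mu A,\min\Big\{1,\frac1{2pR}\Big\}\Big\},\quad h=A\rho^2,\quad g=\frac{\sqrt{\mu\Gamma}}\rho.$$

The model is $x=(u,z,w)$, where $u,w$ are scalars and $z$ lies in the space of the $e_i$. Each of the $k$ clients of PS $i$ has the loss

$$F_i(x)=\frac\mu2\|x\|^2+\frac A2\|z-\rho ue_i\|^2-g\langle e_i,z\rangle+\frac A2\big[(w-\vartheta u)_+^2+(-w-\vartheta u)_+^2\big].$$

Independent $N(0,\sigma^2)$ noise is added to each $w$-derivative, and $x_0=0$. The last term of $F_i$ turns fluctuations of $w$ into a push on $u$. The second term makes a displacement of $u$ costly for $f$, although each PS can hide this cost by moving its own $z$.

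Each $F_i$ is $\mu$-strongly convex with smoothness constant at most $\mu+6A\le L$. Since $\sum_ie_i=0$ and $h\ge\mu\Lambda/16$, we have $x^*=0$, $f^*=0$ and

$$f(x)\ge\frac{\mu+h}2u^2\ge\frac{\mu(1+\Lambda)}{32}u^2.\tag{15}$$

Dropping the last term of $F_i$ and minimizing the remaining quadratic gives

$$-\min F_i\le\frac{g^2(\mu+h)}{2\mu(\mu+A+h)}\le\frac{g^2\rho^2}\mu=\Gamma.$$

The instance is therefore admissible.

#### 2) Accumulation of Bias

Let $u_t$, $z_t$ and $\omega_t$ be the expectations of $u$, $\langle e_i,z\rangle$ and $|w|$, averaged over the $K$ local models at time $t$. When $E$ divides $t$, they are taken after mixing. Aggregation and mixing preserve $u_t$ and multiply $z_t$ by $\lambda$.

Split $z_t=z_t^0+z_t^1$. Both parts start at zero, are multiplied by $\lambda$ at each mixing, and change in a local iteration by

$$z^0\leftarrow(1-\eta_t(\mu+A))z^0+\eta_tg,\qquad z^1\leftarrow(1-\eta_t(\mu+A))z^1+\eta_tA\rho u_t.$$

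Differentiating $F_i$ gives

$$u_{t+1}=(1-\eta_t(\mu+h))u_t+\eta_tA\rho z_t^1+\eta_t\mathcal F_t.\tag{16}$$

Here $\mathcal F_t$ is $A\rho z_t^0$ plus the averaged expectation of $A\vartheta[(w-\vartheta u)_++(-w-\vartheta u)_+]$. By induction, $u_t$, $z_t^0$, $z_t^1$ and $\mathcal F_t$ are nonnegative. The bracket is at least $|w|-\vartheta u$, so

$$\mathcal F_t\ge J_t-\mu u_t,\qquad J_t:=A\rho z_t^0+A\vartheta\omega_t.$$

Fix a late time $t$. Let $\mathcal I=[s,t)$, where $s$ is the largest index with $S(s,t)\ge1/(8\mu)$. The mass of $\mathcal I$ is at most $1/(8\mu)+1/L\le1/(6\mu)$.

***Lemma 3 (Accumulation):*** $u_t\ge\frac18\sum_{l\in\mathcal I}\eta_lJ_l$.

*Proof:* If $h=\mu$, then (16) gives $u_{l+1}\ge(1-3\mu\eta_l)u_l+\eta_lJ_l$. The product of these factors over $\mathcal I$ is at least $1/2$, which suffices.

Otherwise $\rho^2\le1/(2pR)$. A local iteration maps $\rho u_l-z_l^1$ to

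$$(1-\eta_l(\mu+A+h))(\rho u_l-z_l^1)+\eta_l\rho\mathcal F_l,$$

and mixing does not decrease this quantity. Hence $z_l^1\le\rho u_l$ at all times, and $\psi_l:=u_l+\rho z_l^1$ lies in $[u_l,2u_l]$.

A local iteration maps $\psi_l$ to

$$(1-\mu\eta_l)\psi_l+\eta_l\mathcal F_l\ge(1-2\mu\eta_l)\psi_l+\eta_lJ_l.$$

A mixing reduces $\psi$ by $(1-\lambda)\rho z^1\le p\rho^2\psi$. All mixings together retain a factor of at least $1-Rp\rho^2\ge1/2$, and the local factors over $\mathcal I$ retain at least $1/2$. Thus $\psi_t\ge\frac14\sum_{l\in\mathcal I}\eta_lJ_l$. ∎

#### 3) Handling an Arbitrary Schedule

Let $\bar\eta=1/(16\mu T)$ and $\mathcal I'=\{l\in\mathcal I:\eta_l\ge\bar\eta\}$. This is an initial segment of $\mathcal I$ with mass at least $1/(16\mu)$. An iteration $n\in\mathcal I'$ is of

- *type 1* if the earlier iterations of $\mathcal I'$ have mass at least $\tau_1=1/L$;
- *type 2* if the earlier iterations of $\mathcal I'$ in the same round have mass at least $\tau_2=\min\{1/L,\bar\eta E/2\}$.

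Note that $\tau_2\ge\ell/(32L)$. For a given type with threshold $\tau$, the *history* $\mathcal H(n)$ is the shortest interval $[v,n)$ of mass at least $\tau$. It lies in $\mathcal I'$, and $S(l+1,n)<\tau$ for all $l\in\mathcal H(n)$. Let $m(l,n)$ be the number of mixings at times in $(l,n]$. For type 2, $m(l,n)=0$ on $\mathcal H(n)$.

***Lemma 4 (Schedules):*** *The iterations of each type have mass at least $1/(96\mu)$. If $n$ is of type 1 and $p_\nu\le1/2$, then*

$$\sum_{l\in\mathcal H(n)}\eta_l\lambda_\nu^{2m(l,n)}\ge\frac{\min\{1,\ell/p_\nu\}}{128L}.\tag{17}$$

*Proof:* The iterations of $\mathcal I'$ that are not of type 1 have mass at most $2/L$. As $\kappa\ge128$, this proves the first claim for type 1.

For type 2, cut $\mathcal I'$ into pieces at round boundaries, and call an iteration *bad* if it is not of type 2. The first two pieces have bad mass at most $4/L$ in total. Each later piece has at most $\lceil E/2\rceil$ bad iterations. It follows a complete round with at least $\lfloor E/2\rfloor\ge\lceil E/2\rceil/2$ iterations of type 2, whose learning rates are no smaller. The bad mass is therefore at most $4/L$ plus twice the mass of type 2. The latter is thus at least $\frac13(\frac1{16\mu}-\frac4L)\ge\frac1{96\mu}$.

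For (17), let $\tau'=\min\{1/L,\bar\eta E/p_\nu\}\ge\min\{1,\ell/p_\nu\}/(16L)$. The iterations $l\in\mathcal H(n)$ with $S(l+1,n)<\tau'$ have mass at least $\tau'$. They satisfy

$$m(l,n)\le1+\frac{n-l-1}E\le1+\frac1{p_\nu}.$$

Hence $\lambda_\nu^{2m(l,n)}\ge(1-p_\nu)^{1+1/p_\nu}\ge1/8$ when $\nu\ge2$. For $\nu=1$ this factor equals one. ∎

***Lemma 5 (Heterogeneity and noise):***

$$\sum_{l\in\mathcal I}\eta_lz_l^0\gtrsim\frac{g\min\{1,\Lambda\}}{\mu L},\qquad \sum_{l\in\mathcal I}\eta_l\omega_l\gtrsim\frac\sigma\mu\sqrt{\frac{\ell+\chi/k}{\mu TL}}.$$

*Proof:* Since $\mu+A\le L/4$, unrolling the recursion for $z^0$ over a history gives

$$z_n^0\ge\frac34\,g\sum_{l\in\mathcal H(n)}\eta_l\lambda^{m(l,n)}.$$

If $p\le1/2$, use type 1, the inequality $\lambda^m\ge\lambda^{2m}$, and (17) with $\nu=2$. If $p>1/2$, use type 2. In both cases $z_n^0\gtrsim g\min\{1,\ell/p\}/L$ on a set of mass at least $1/(96\mu)$. This proves the first claim.

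For the second, collect the $w$-coordinates of the $K$ local models in one vector. Aggregation and mixing multiply it by the doubly stochastic matrix $B=W\otimes(\mathbf 1\mathbf 1^T/k)$. Over a history $[v,n)$,

$$w(n)=B^{m(v,n)}w(v)-\sum_{l=v}^{n-1}\eta_lB^{m(l,n)}\xi(l)-\sum_{l=v}^{n-1}\eta_lB^{m(l,n)}\partial_wF(l).$$

The noise sum is a centered Gaussian vector independent of $w(v)$. Adding an independent variable to a centered Gaussian cannot reduce its expected absolute value. Also, $|\partial_wF_i|\le L|w|$, and $B$ does not increase the $\ell_1$ norm. If $\varsigma_n^2$ is the smallest coordinate variance of the noise sum, it follows that

$$\omega_n+L\sum_{l\in\mathcal H(n)}\eta_l\omega_l\ge\sqrt{2/\pi}\;\varsigma_n.$$

Multiply by $\eta_n$ and sum over all $n$ of one type. For fixed $l$, the iterations $n$ with $l\in\mathcal H(n)$ have mass at most $2/L$. By Lemma 4,

$$3\sum_{l\in\mathcal I}\eta_l\omega_l\ge\frac{\sqrt{2/\pi}}{96\mu}\,\min_n\varsigma_n.\tag{18}$$

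For type 2, $\varsigma_n^2\ge\sigma^2\bar\eta\tau_2\ge\sigma^2\bar\eta\ell/(32L)$.

For type 1, regularity shows that every row of $B^m$ has squared norm at least $\frac1{Mk}\sum_\nu\lambda_\nu^{2m}$. The indices with $p_\nu>1/2$ contribute at most $2\ell$ to $\chi$. Hence (17) gives

$$\varsigma_n^2\ge\frac{\sigma^2\bar\eta\,(\chi-2\ell)}{128kL}.$$

The larger of these two variance bounds is $\gtrsim\sigma^2\bar\eta(\ell+\chi/k)/L$. Substituting it in (18) proves the claim. ∎

Lemmas 3 and 5 show that, at every late time,

$$\mu u_t^2\gtrsim\min\{1,\Lambda\}^2\,\Gamma+\Big(\ell+\frac\chi k\Big)\frac{\sigma^2}{\mu T}.$$

Late times carry at least half of the weight, and $u_t\ge0$ at all times. So (15) and Jensen's inequality give

$$\mathbb Ef(x_{\rm out})-f^*\gtrsim(1+\Lambda)\Big[\min\{1,\Lambda\}^2\,\Gamma+\Big(\ell+\frac\chi k\Big)\frac{\sigma^2}{\mu T}\Big].\tag{19}$$

This proves Theorem 2 under full participation. It also proves it when $\Lambda\ge1$, because $\ell\Gamma/K\le\Gamma$.

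#### 4) The Sampling Term

It remains to treat partial participation with $\Lambda<1$. Then $R>\kappa$, and the missing term is of order $\kappa\Gamma/(KR)$. We use Le Cam's two-point method [22]. Set

$$\pi_0=\frac1{\lceil\kappa\rceil},\qquad n_0=\big\lceil\sqrt{6\pi_0KR}\,\big\rceil,\qquad b_0=\min\big\{\sqrt{2\Gamma/\mu},\,n_0D\big\}.$$

Then $n_0\ge3$ and $n_0^2\le24KR/\kappa$.

For each sign $\pm$, give every PS $2n_0\lceil\kappa\rceil$ noiseless clients in dimension one. Of these, $n_0\pm1$ have loss $\frac L2(x-b_0)^2$, and $n_0\mp1$ have loss $\frac L2(x+b_0)^2$. The others have loss $\frac\mu2x^2$. Let $x_0=0$.

The non-iid degree is at most $f(0)\le\mu b_0^2/2\le\Gamma$. The minimizer is

$$x^*=\pm\frac{\pi_0L}{(1-\pi_0)\mu+\pi_0L}\cdot\frac{b_0}{n_0},\qquad\text{so}\qquad\frac{b_0}{4n_0}\le|x^*|\le D.$$

In both instances, the output is the same function of the $KR$ sampled losses. The Kullback–Leibler divergence between their two laws is

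$$KR\,\frac{\pi_0}{n_0}\ln\frac{n_0+1}{n_0-1}\le\frac{3\pi_0KR}{n_0^2}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. In one of the instances, therefore, $|x_{\rm out}-x^*|\ge|x^*|$ with probability at least $1/4$. For that instance,

$$\mathbb Ef(x_{\rm out})-f^*\ge\frac{\mu b_0^2}{128n_0^2}\gtrsim\min\Big\{\mu D^2,\frac{\kappa\Gamma}{KR}\Big\}.$$

Taking the worse of this instance and the one behind (19) completes the proof. ∎

## V. Communication Cost and Overlay Topology

### A. Number of Rounds

Consider exact gradients, full participation and a target loss gap $\epsilon\le\mu D^2$. Here $\Phi\asymp\Gamma\min\{\Lambda,\Lambda^2\}$. By Theorem 1,

$$R=O\Big(\Big(1+\frac\kappa E\Big)\ln\frac{2LD^2}\epsilon+\frac\kappa p\min\Big\{\frac\Gamma\epsilon,\sqrt{\frac\Gamma\epsilon}\Big\}\Big)\tag{20}$$

rounds suffice. In the setting of Theorem 2, the second term is necessary whenever $\epsilon$ is at most a small constant times $\min\{\mu D^2,\kappa\Gamma\}$.

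In the same parameters, (2) gives $\tilde O\big(\frac\kappa p(1+\sqrt{\Gamma/\epsilon})\big)$. For $\epsilon>\Gamma$, (20) saves a factor $\epsilon/\Gamma$ until its first term dominates. That term does not depend on the overlay.

### B. Case Study

We use uniform weights on the complete graph and the lazy simple random walk on the ring and the square torus. All three matrices are regular. Indexed by frequency, the values $p_\nu$ are of order $n^2/M^2$ on the ring and $(n_1^2+n_2^2)/M$ on the torus. Summing over frequencies gives the table below. Its last column is the number of rounds after which the noise terms of (5) are $O(\sigma^2/(\mu KT))$.

| Topology | Order of $p$ | Order of $\chi$ | Rounds for linear speedup of the noise terms |
|---|---|---|---|
| Complete | $1$ | $1/M+\ell$ | $\kappa K$ |
| 2d-torus | $1/M$ | $1/M+\ell\ln(2/\ell)$ | $\kappa(K+M\ln M)$ |
| Ring | $1/M^2$ | $1/M+\sqrt\ell$ | $\kappa(K+M^2)$ |

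The product form of (6) produces exponents that do not appear in (1) or (2). For example, take a ring with $k=1$ and $\Gamma=0$, and let $\max\{\kappa,1/p\}\le R\le\kappa/p$. Then

$$\Phi\asymp\frac{M^2\kappa^{3/2}\sigma^2}{\mu E\,R^{5/2}}.$$

Under the conditions of Corollary 1, this is the optimal worst-case order, even though all clients share a minimizer.

## VI. Conclusion

For smooth, strongly convex losses with bounded gradient variance, we bounded the loss of P-FedAvg without a gradient bound and with a learning rate independent of the overlay. Under the conditions of Corollary 1, the bound is tight in every parameter over non-increasing learning rates and fixed averaging weights. Before round $\kappa/p$, the overlay multiplies the errors due to noise and non-iid data by $1+\Lambda$. After that round, it affects only terms of order $R^{-2}$. Theorem 1 also applies to irregular overlays such as trees and barbells, to unequal sample sizes and to $E=1$, but we do not claim that it is tight in those cases.
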